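# The Exact Cost of Unknown Censoring Covariates in High-Dimensional Regression with Length-Biased Data

Claude

*Autonomous unpublished manuscript*

**Abstract:** In a high-dimensional prevalent cohort study, the covariates that drive censoring are rarely known. We determine what this ignorance costs in a sparse accelerated failure time model with conditionally centered errors, lifetimes in a compact interval with known positive lower endpoint, and a fixed number of discrete risk factors. The censoring and error distributions may depend on $d$ further covariates, hidden among $p$, where $p\ge n^c$ and $\log p=n^{o(1)}$. We find the exact local asymptotic minimax risk at regular laws under which the inactive covariates are independent fair signs. It equals the classical efficiency bound if $d\le(1-\epsilon)\log_2n$. If $d-\log_2n\to\infty$, it equals a second bound, given by a Dirichlet problem on the Lexis triangle. The second bound is finite and strictly larger, and the ratio of the two can be arbitrarily large. If sparse parity with noise is hard, the second bound is the exact risk of polynomial-time estimators as soon as $d\to\infty$. A two-stage penalized estimator approaches this bound without modeling the censoring.

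*Key words and phrases:* Accelerated failure time model; Computational lower bound; Covariate-dependent censoring; Length-biased data; Semiparametric efficiency.

## 1. Introduction

A prevalent cohort recruits subjects who have experienced an initiating event and have not yet failed. When incidence is stationary, a lifetime enters such a sample with probability proportional to its length. Loss to follow-up then censors the part of the lifetime that comes after recruitment. Nonparametric estimation from these data was studied by Vardi (1989) and Asgharian et al. (2002).

For the accelerated failure time (AFT) model, Shen et al. (2009) weighted the observed failures by a functional of the censoring distribution. Their equations remain valid when the error distribution changes with the covariates. Ning et al. (2014) and Roy et al. (2019) studied score equations and efficiency when the errors are independent of the covariates.

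He, Zhou and Zou (2020) penalized the equations of Shen et al. to select risk factors among many covariates. They took censoring to be independent of the covariates, since one cannot say beforehand which covariates affect it. They mentioned doubly robust estimation as a remedy, noted its computational burden, and left the problem open.

General theory does not settle this problem. Doubly robust estimators for truncated and censored data are efficient when the nuisance functions are learned fast enough (Morenz et al., 2024). Without structure on those functions, uniform consistency can fail in missing data problems (Robins and Ritov, 1997). Robins et al. (2009) and Balakrishnan et al. (2023) gave minimax rates between these extremes, and Gu et al. (2026) and Liu et al. (2026) studied when debiased machine learning can be improved. Under length-biased sampling, however, the root-$n$ rate turns out never to be lost, so the question is one of constants.

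In this article we find the constants. We assume conditionally centered errors, bounded lifetimes and a fixed number of discrete risk factors. The censoring and error distributions may also depend on $d$ unknown covariates.

Our first contribution is a variance bound $I_*^{-1}$ that is finite and strictly larger than the classical bound $I_\circ^{-1}$. We give a polynomial-time procedure that selects the risk factors and approaches this bound. Its validity does not depend on how censoring varies with the covariates.

Our second and main contribution is the exact local minimax risk, at regular laws whose inactive covariates are independent fair signs.

| Number of hidden covariates | All estimators | Polynomial-time estimators |
|---|---|---|
| $d$ bounded | $\operatorname{tr}I_\circ^{-1}$ | $\operatorname{tr}I_\circ^{-1}$ |
| $d\to\infty$, $d\le(1-\epsilon)\log_2n$ | $\operatorname{tr}I_\circ^{-1}$ | $\operatorname{tr}I_*^{-1}$, if sparse parity with noise is hard |
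| $d-\log_2n\to\infty$ | $\operatorname{tr}I_*^{-1}$ | $\operatorname{tr}I_*^{-1}$ |

Five of the six entries are unconditional. In the middle row, an analyst who is told the $d$ covariates approaches the classical bound in polynomial time, so the cost of not knowing them is purely computational. We know of no earlier example in which a computational constraint changes a semiparametric efficiency bound but not the rate.

Several ideas are borrowed. Amari and Kawanabe (1997) observed that estimating functions that are unbiased at every nuisance value can lose information. Random-sign mixtures and second-order U-statistics are used as in Robins et al. (2008, 2009). Deriving statistical lower bounds from average-case hardness follows Berthet and Rigollet (2013).

Section 2 gives the model, Section 3 the estimator and Section 4 the theorems. Section 5 discusses their scope. All proofs are in the Supplementary Materials below.

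## 2. Notation and Model

### 2.1 Length-biased data

Let $\tilde T$ be the lifetime in the target population and $X=(1,X_1,\dots,X_p)^T$ the covariate vector. Given $X=x$, the lifetime has law $F_x$ on $[1,\tau]$, with mean $\mu(x)$. Thus a known positive lower bound for $\tilde T$ serves as the unit of time.

A sampled subject with $X=x$ has a lifetime $T$ with law $H_x(dt)=tF_x(dt)/\mu(x)$. Given $T$, the time $A$ from onset to recruitment is uniform on $(0,T)$, and $V=T-A$. The censoring time $C$ is measured from recruitment. It has an arbitrary law $G_x$ on $[0,\infty]$ and is independent of $(A,V)$ given $X$.

We observe $n$ independent copies of $X$ and $O=(Y,U,\delta)$, where
$$U=\min(V,C),\qquad Y=A+U,\qquad \delta=I(V\le C).$$
Expectations refer to sampled subjects unless they involve $\tilde T$ or its regression error. For a function $\psi(O)$, write $\psi_1(y,u)$ and $\psi_0(y,u)$ for its values when $\delta=1$ and $\delta=0$. Integration over $A$ gives
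$$t\,E(\psi\mid T=t,C=c)=\int_0^{c\wedge t}\psi_1(t,u)\,du+\int_{c\wedge t}^t\psi_0(y,c)\,dy.\tag{2.1}$$

### 2.2 Accelerated failure time model

We assume
$$\log\tilde T=X^T\beta+\varepsilon,\qquad E(\varepsilon\mid X)=0.\tag{2.2}$$
The law of $\varepsilon$ may otherwise depend on $X$. Let $\mathcal A$ index the intercept and the $s$ nonzero slopes. Put $Z=X_{\mathcal A}$, and let $W$ collect the remaining covariates.

## 3. Methodology

### 3.1 Estimating equations free of the censoring distribution

For real $\theta$ and integers $i,j\ge0$, consider the bounded functions
$$e_1(\theta)=I(A\ge1)/A-\theta I(A<1),\tag{3.1}$$
$$\delta I(U<1)U^j(\log Y-\theta),\tag{3.2}$$
$$\xi_K=\delta\,\partial_cK(Y,U)-(1-\delta)\,\partial_tK(Y,U),\qquad K(t,c)=c(t-c)t^ic^j.\tag{3.3}$$
Put $\phi(t)=\log t-\theta$. For these three types, the right side of (2.1) equals
$$\phi(t),\qquad \phi(t)(c\wedge1)^{j+1}/(j+1),\qquad 0,$$
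respectively. The first identity is the usual inversion for multiplicative censoring (Vardi, 1989; Andersen and Hansen, 2001). The third holds for every $C^1$ function $K$ that vanishes on the edges $c=0$ and $c=t$ of the Lexis triangle $\{0\le c\le t\le\tau\}$.

Now $E\{\phi(T)/T\mid X\}=E\{\phi(\tilde T)\mid X\}/\mu(X)$. Hence all these functions have conditional mean zero at $\theta=X^T\beta$, for every $F_X$ satisfying (2.2) and every $G_X$. List them in a sequence that starts with $e_1$, and let $\mathbf e(\theta)$ be the vector of the first $k$.

### 3.2 Two-stage penalized estimating equations

The first stage uses the working data
$$\tilde y=\frac1n\sum_{i=1}^n\frac{I(A_i\ge1)}{A_i}X_i,\qquad \widetilde{\mathbf X}=\frac1n\sum_{i=1}^nI(A_i<1)X_iX_i^T.$$
With $\lambda=(\log p/n)^{1/3}$, let $\hat\beta^{\rm lasso}$ minimize
$$\tfrac12b^T\widetilde{\mathbf X}b-\tilde y^Tb+\lambda\|b\|_1$$
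over $\|b\|_1\le n$, to within $\lambda^2$. Let $\hat{\mathcal A}$ consist of the intercept and the indices with $|\hat\beta_j^{\rm lasso}|>\lambda^{1/2}$.

The second stage applies the generalized method of moments (Hansen, 1982) to the $n_z$ subjects in each stratum $X_{\hat{\mathcal A}}=z$. Let $\bar{\mathbf e}_z(\theta)$ be the stratum mean of $\mathbf e(\theta)$, and let $\hat\Gamma_z=-\partial\bar{\mathbf e}_z/\partial\theta$. Let $\hat\Omega_z$ be the stratum mean of $\mathbf e\mathbf e^T$, evaluated at the root of the first component of $\bar{\mathbf e}_z$. Solve the linear equation $\hat\Gamma_z^T\hat\Omega_z^{-1}\bar{\mathbf e}_z(\theta)=0$ for $\hat\theta_z$, and put
$$\hat v_z=(\hat\Gamma_z^T\hat\Omega_z^{-1}\hat\Gamma_z)^{-1},\qquad \hat\beta^{(k)}_{\hat{\mathcal A}}=\Big(\sum_z\frac{n_z}{\hat v_z}zz^T\Big)^{-1}\sum_z\frac{n_z}{\hat v_z}z\hat\theta_z.$$
The other coefficients are zero, and $\hat\beta^{(k)}=0$ if one of these quantities is undefined. The first stage is a convex program that projected subgradient descent solves to the stated accuracy in polynomial time. The second stage is explicit.

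## 4. Theoretical Properties

### 4.1 Two variance bounds

Consider first a single pair $(F,G)$. Call it *regular* if the following hold:

- $F$ has a density $f$ bounded away from $0$ and $\infty$ on $[1,\tau]$.
- $G$ has a density $f_C$ bounded away from $0$ and $\infty$ on $[0,\tau]$, and $P(C>\tau)>0$.

Let $S$ and $S_C$ be the two survival functions, $\mu$ the mean of $F$, and $\theta=\int\log t\,dF$. The influence function for $\theta$ without censoring is $m(t)=\mu\phi(t)/t$. Define
$$\begin{aligned}v_\circ&=\min\{E\psi(O)^2:\ E(\psi\mid T)=m(T)\},\\ v_*&=\min\{E\psi(O)^2:\ E(\psi\mid T,C)=b(C)m(T)\text{ for some }b\text{ with }Eb(C)=1\}.\end{aligned}\tag{4.1}$$
The first is the classical efficiency bound. Also let
$$\Gamma=-E\,\partial\mathbf e/\partial\theta,\qquad \Omega=E\,\mathbf e(\theta)\mathbf e(\theta)^T,\qquad v_k=(\Gamma^T\Omega^{-1}\Gamma)^{-1}.$$

**Theorem 1.** *For every regular pair, $\Omega$ is nonsingular, $v_k\downarrow v_*$ as $k\to\infty$, and*
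$$0<v_\circ<v_*\le\mu(1+\theta^2).$$
*The ratio $v_*/v_\circ$ is unbounded as $\tau$ and the regular pair vary.*

**Remark 1.** Failures and censorings have densities $q_1(t,c)=f(t)S_C(c)/\mu$ and $q_0(t,c)=S(t)f_C(c)/\mu$ on the Lexis triangle. By Theorem 1, $v_*$ is the infimum of
$$\iint\big\{q_1(\psi_1+\partial_cK)^2+q_0(\psi_0-\partial_tK)^2\big\}\,dt\,dc.$$
Here $\psi$ ranges over combinations of (3.1) and (3.2) with $E\,\partial\psi/\partial\theta=-1$, and $K$ over $C^1$ functions that vanish on the two edges. The minimization in $K$ is a Dirichlet problem with conductances $q_1$ and $q_0$.

### 4.2 Validity under arbitrary covariate-dependent censoring

The law of the data may change with $n$, with $\tau$ fixed. We use the following conditions.

(A) $|X_j|\le1$, and the eigenvalues of $E(XX^T)$ are bounded away from zero. Also $p\to\infty$ and $\log p=o(n)$. The set $\mathcal A$ is fixed, the nonzero slopes are bounded away from zero, and $Z$ takes values in a fixed finite set.

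(B) The law of $(O,Z)$ converges in total variation. Under the limit, each value $z$ has probability $\pi_z>0$ and a nonsingular matrix $\Omega_z$.

Here $\Gamma_z$, $\Omega_z$ and $v_k(z)$ are computed under the limit law given $Z=z$, at the root $\theta_z$ of $E\{e_1(\theta)\mid Z=z\}=0$. Put $I_k=\sum_z\pi_zzz^T/v_k(z)$.

**Theorem 2.** *Fix $k$ and assume (2.2), (A) and (B). Then $P(\hat{\mathcal A}=\mathcal A)\to1$ and*
$$\sqrt n\,(\hat\beta^{(k)}_{\mathcal A}-\beta_{\mathcal A})\to N(0,I_k^{-1})$$
*in distribution. The matrix $n^{-1}\sum_zn_zzz^T/\hat v_z$ is consistent for $I_k$.*

No smoothness or sparsity of $x\mapsto(F_x,G_x)$ is assumed.

### 4.3 The exact minimax risk

We measure risk near a center $P^0$ at which only the risk factors matter. Censoring at $P^0$ may in particular be independent of all covariates.

(C) Under $P^0$, $Z$ has a fixed law with full support on $\{1\}\times\{\pm1\}^s$, and $W$ is uniform on $\{\pm1\}^{p-s}$ and independent of $Z$. Moreover, $(F_x,G_x)=(F_z,G_z)$ is a fixed regular pair for each $z$, and (2.2) holds with a coefficient $\beta^0$ whose $s$ slopes in $\mathcal A$ are nonzero.

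(D) $p\ge n^c$ for some $c>0$, and $\log p=n^{o(1)}$. The radius $r_n$ satisfies $r_n\to0$ and $n^{1/4}r_n\to\infty$.

Let $d=d_n\le p-s$. The class $\mathcal P_n(d)$ consists of the laws of Section 2 with these properties:

- $X$ is distributed as under $P^0$, and (2.2) holds with $\beta$ supported on $\mathcal A$.
- $(F_x,G_x)$ depends only on $z$ and on some set of at most $d$ coordinates of $w$.
- $|dH_x/dH_z-1|\le r_n$ and $|dG_x/dG_z-1|\le r_n$.

The risk of a sequence of estimators is
$$R(\hat\beta)=\sup_{M>0}\ \limsup_{n\to\infty}\ \sup_{P\in\mathcal P_n(d)}E_P\min\{n\|\hat\beta-\beta\|_2^2,M\}.$$
Let $R_{\rm all}$ be its infimum over all sequences, and $R_{\rm poly}$ its infimum over those computable in time polynomial in $n$ and $p$. As usual in local minimax theory, estimators may depend on $P^0$. Arithmetic operations, comparisons, roots, logarithms and draws from fixed distributions count as single steps. Put
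$$I_\circ=E\{ZZ^T/v_\circ(Z)\},\qquad I_*=E\{ZZ^T/v_*(Z)\}.$$
By Theorem 1, $I_*^{-1}-I_\circ^{-1}$ is positive definite.

One part of the main theorem uses a hardness assumption.

(E) Let $d'\to\infty$ with $d'\le\log_2n$. Consider $n$ pairs $(W_i,y_i)$, where the $W_i$ are independent and uniform on $\{\pm1\}^{p-s}$. Under the null hypothesis, the $y_i$ are independent fair signs. Under the alternative, each $y_i$ is $\prod_{j\in J}W_{ij}$ flipped independently with probability $1/4$, where $J$ is a uniformly random set of size $d'$. For every such $d'$ and every polynomial-time test, the two rejection probabilities differ by $o(1)$.

Condition (E) is the conjectured hardness of sparse parity with noise; see Feldman et al. (2009) for this problem. The problem is provably hard for statistical query algorithms (Blum et al., 1994), and known algorithms such as that of Valiant (2015) take time $p^{\Omega(d')}$.

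**Theorem 3.** *Assume (C) and (D).*

*(i) For every $d$, $R(\hat\beta^{(k)})=\operatorname{tr}I_k^{-1}$, which decreases to $\operatorname{tr}I_*^{-1}$ as $k\to\infty$.*

*(ii) If $d\le(1-\epsilon)\log_2n$ for some $\epsilon>0$, then $R_{\rm all}=\operatorname{tr}I_\circ^{-1}$. This value is approached in polynomial time if $d$ is bounded, or if the $d$ coordinates are given.*

*(iii) If $d-\log_2n\to\infty$, then $R_{\rm all}=R_{\rm poly}=\operatorname{tr}I_*^{-1}$.*

*(iv) If $d\to\infty$ and (E) holds, then $R_{\rm poly}=\operatorname{tr}I_*^{-1}$.*

The estimator $\hat\beta^{(k)}$ uses none of $P^0$, $\mathcal A$, $d$ or $r_n$.

The next result shows what happens to an estimator that insists on the classical bound. Let $\psi_{\circ,z}$ attain $v_\circ(z)$.

**Corollary 1.** *Assume (C) and (D). Suppose that, under $P^0$, $\hat\beta_{\mathcal A}$ is asymptotically linear with the efficient influence function $I_\circ^{-1}Z\psi_{\circ,Z}(O)/v_\circ(Z)$. Suppose also that either $d-\log_2n\to\infty$, or else $d\to\infty$, (E) holds and $\hat\beta$ runs in polynomial time. Then $R(\hat\beta)=\infty$, and $\hat\beta$ is not uniformly root-$n$ consistent on $\mathcal P_n(d)$.*

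**Remark 2.** Under (E) and with $d\to\infty$, Corollary 1 covers every doubly robust estimator that is efficient at $P^0$, whichever polynomial-time learners supply its nuisance estimates.

## 5. Discussion

Under the conditions above, unknown censoring covariates never cost the root-$n$ rate or selection consistency. Their cost is the replacement of $I_\circ^{-1}$ by $I_*^{-1}$, and Theorem 3 says when it must be paid.

Part (iv) is conditional on (E). The exact risks are local, use the binary design in (C), and are not determined in the window between (ii) and (iii). The lower bounds let the shape of the error distribution vary slightly with the hidden covariates, so they make no claim about the smaller model with errors independent of $X$. The choice of $k$ in finite samples is not studied here.

## Supplementary Materials

In Sections S1 and S2 a regular pair is fixed. Norms and orthogonality refer to $L^2$ of the law of $(T,C,A)$, and $\bar m=m/Em(T)^2$. Regularity gives $q_1\asymp1$ for $t>1$, $q_1=0$ for $t<1$, and $q_0\asymp\tau-t$.

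### S1. Three lemmas

Let $\mathcal T_\circ$ be the space of bounded functions $a(T)$ with $Ea=E(am)=0$. Let $\mathcal T_*$ be the space of finite sums
$$\eta=a(T)+\gamma(C)+\sum_{l=1}^La_l(T)\gamma_l(C),\tag{S.1}$$
where $a,a_l\in\mathcal T_\circ$ and $\gamma,\gamma_l$ are bounded and centered.

**Lemma 1.** *Let $\bullet$ stand for $\circ$ or $*$. A function $\psi(O)$ is feasible for $v_\bullet$ in (4.1) if and only if it is centered, is orthogonal to $\mathcal T_\bullet$, and satisfies $E(\psi\bar m)=1$. There is a unique minimizer $\psi_\bullet$, and*
$$1/v_\bullet=\inf_{\eta\in\mathcal T_\bullet}\|E(\bar m+\eta\mid O)\|^2.$$
*Moreover, $\psi_\circ$ is a limit of functions $E\{a(T)\mid O\}$ with $Ea=0$.*

*Proof.* The centered functions of $T$ orthogonal to $\mathcal T_\circ$ are the multiples of $m$. Since $T$ and $C$ are independent, the centered functions of $(T,C)$ orthogonal to $\mathcal T_*$ are the products $b(C)m(T)$. This proves the first claim.

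Let $\dot\ell$ be the residual of $E(\bar m\mid O)$ after projection on the closure of $\{E(\eta\mid O):\eta\in\mathcal T_\bullet\}$. Every feasible $\psi$ has $E(\psi\dot\ell)=1$. As $\mu e_1$ is feasible, $\dot\ell\ne0$. The function $\dot\ell/\|\dot\ell\|^2$ is feasible, and by the Cauchy–Schwarz inequality it is the unique minimizer. The remaining claims follow. ∎

Let $\mathcal M$ be the space of square-integrable $\psi(O)$ for which (2.1) equals $b(c)\phi(t)$ almost everywhere, for some $b$. Let $\mathcal N$ be the subspace with $b=0$. For $c>t$, (2.1) does not depend on $c$. Letting $t$ approach $1$ shows that
$$b\text{ is }G\text{-almost everywhere constant on }(1,\infty].\tag{S.2}$$

**Lemma 2.** *The span of the functions (3.3) is dense in $\mathcal N$. The span of (3.1)–(3.3) is dense in $\mathcal M$.*

*Proof.* Let $\mathcal N_0\subset\mathcal N$ be the closed span of (3.3). By polynomial approximation in $C^1$, it contains $\xi_K$ whenever $K$ is $c(t-c)$ times a smooth function.

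*Step 1.* Take $K$ smooth with compact support in $\{0<c<t<1\}$. Then $\xi_K=-(1-\delta)\partial_tK$ almost surely. On this triangle $q_0\asymp1$, and a function Lebesgue-orthogonal to all such $\partial_tK$ depends on $c$ alone. Hence $\mathcal N_0$ contains every square-integrable $\psi$ that is supported on $\{\delta=0,Y<1\}$ and has $\int_c^1\psi_0(y,c)dy=0$ for almost every $c$.

*Step 2.* Let $\psi\in\mathcal M$. By (S.2), after subtracting a multiple of $e_1$ we may assume that $b=0$ on $(1,\infty]$. Also $b\in L^2(0,1)$. For $1<t<\tau$, put $K(t,c)=\int_0^c\psi_1(t,u)du$. By (2.1), $K(t,0)=K(t,t)=0$ for almost every $t$, and the weak derivatives of $K$ are
$$\partial_cK=\psi_1,\qquad \partial_tK=b(c)/t-\psi_0.$$
So the energy $\iint\{(\partial_cK)^2+(\tau-t)(\partial_tK)^2\}$ is finite.

In the coordinates $(t,c/t)$, expand $K=\sum_jg_j(t)\sin(j\pi c/t)$. For $t$ bounded away from zero, the energy is equivalent to
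$$\sum_j\int\{j^2g_j^2+(\tau-t)g_j'^2\}\,dt.$$
Extend each $g_j$ to $t<1$ by reflection about $t=1$, multiplied by one fixed smooth cutoff that equals one at $t=1$ and is supported close to that point. The extended $K$ has finite energy, and its partial sums converge in energy.

Each $g_j$ is approximated in energy by $g_j(t\wedge t')$, where $t'\uparrow\tau$ along a sequence with $(\tau-t')g_j(t')^2\to0$. Such a sequence exists because $g_j\in L^2$. Mollification then gives smooth approximations $g$ that vanish near zero, and $g(t)\sin(j\pi c/t)$ is $c(t-c)$ times a smooth function. Since $\|\xi_K\|^2$ is at most a constant times the energy, $\xi_K\in\mathcal N_0$.

*Step 3.* The remainder $\psi'=\psi-\xi_K$ has the same $b$. It satisfies $\psi'_1=0$, and $\psi_0'(y,c)=b(c)/y$ for $y>1$. If $b=0$, Step 1 gives $\psi'\in\mathcal N_0$. Thus $\mathcal N_0=\mathcal N$.

In general, $\psi'I(U<u_0)\to\psi'$ as $u_0\uparrow1$. This truncation belongs to $\mathcal M$, with $b$ replaced by $bI(c<u_0)$. For $\tilde b\in L^2(0,u_0)$, extended by zero, define
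$$\psi^{\tilde b}=(1-\delta)\tilde b(U)\Big\{\frac{I(Y\ge1)}Y-\frac{\theta I(Y<1)}{1-U}\Big\}.$$
This function depends continuously on $\tilde b$, and (2.1) equals $\tilde b(c)\phi(t)$ for it. Therefore the truncation differs from some $\psi^{\tilde b}$ by an element of $\mathcal N$, and it remains to treat $\tilde b\in C_c^\infty(0,u_0)$. In that case $\psi^{\tilde b}-\delta\,\tilde b'(U)\phi(Y)\in\mathcal N$. Finally, $\delta\,\tilde b'(U)\phi(Y)$ is a uniform limit of combinations of (3.2). ∎

Independence of $T$ and $C$ also imposes quadratic constraints. Let $B,B'\subset(1,\tau)$ be intervals lying to the right of an interval $D\subset(0,\tau)$, and let $D_0=(0,1)$. Put $h_{BD}=\delta I(Y\in B,U\in D)$. For every pair $(F,G)$,
$$N_{BD}:=Eh_{BD}=\mu^{-1}F(B)\int_DS_C,\qquad\text{so}\qquad N_{BD}N_{B'D_0}=N_{BD_0}N_{B'D}.\tag{S.3}$$
Linearizing this identity at the fixed regular pair gives the functions
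$$\zeta=\frac{h_{BD}}{N_{BD}}+\frac{h_{B'D_0}}{N_{B'D_0}}-\frac{h_{BD_0}}{N_{BD_0}}-\frac{h_{B'D}}{N_{B'D}}.\tag{S.4}$$
Each $\zeta$ is orthogonal to all functions of $T$.

**Lemma 3.** *The function $\psi_\circ$ lies in the closed span of (3.1), (3.3) and (S.4).*

*Proof.* Let $\chi(O)$ be orthogonal to all these functions. We show that $\chi\perp\psi_\circ$.

Let $\chi_D(t)$ be the $S_C$-weighted average of $\chi_1(t,\cdot)$ over $D$, and let $\alpha=\chi_{D_0}\in L^2(1,\tau)$. Orthogonality to (S.4) says that the $F$-average of $\chi_D-\alpha$ over $B$ does not depend on $B$. So $\chi_D-\alpha$ is almost everywhere constant to the right of $D$. Using all $D$ with rational endpoints, we obtain
$$\chi_1(t,c)=\alpha(t)+\Lambda(c)/S_C(c)$$
for some $\Lambda$ that is locally square integrable on $[0,\tau)$.

Put $\chi'=\chi-E\{\alpha(T)\mid O\}$. Then $\chi_1'=\Lambda/S_C$, and $\chi'\perp\mathcal N$ by Lemma 2. Take $K(t,c)=g(t)\omega(c)$, where $\omega\in C_c^\infty(0,c_1)$, $g'\in C_c^\infty(c_1,\tau)$ and $g(0)=0$. Since $\int gf=\int g'S$, the relation $\chi'\perp\xi_K$ reads
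$$\int g'(t)S(t)\Big\{\int\Lambda\omega'\,dc-\int f_C(c)\chi_0'(t,c)\omega(c)\,dc\Big\}dt=0.$$
As $g'$, $\omega$ and $c_1$ are arbitrary, $\Lambda$ is locally absolutely continuous on $[0,\tau)$, and $f_C(c)\chi_0'(t,c)=-\Lambda'(c)$ almost everywhere. Consequently,
$$tE(\chi'\mid T=t)=\int_0^t\{\Lambda(c)-(t-c)\Lambda'(c)\}dc=t\Lambda(0),$$
$$S(a)E(\chi'\mid A=a)=\int_0^{\tau-a}\{f(a+c)\Lambda(c)-S(a+c)\Lambda'(c)\}dc=S(a)\Lambda(0).$$

The first identity and Lemma 1 give $\chi'\perp\psi_\circ$. The second gives $\chi'\perp e_1$, because $e_1$ is a centered function of $A$. Hence
$$E(\chi\psi_\circ)=E(\alpha m)=\mu E\{\alpha(T)e_1\}=\mu E(\chi e_1)=0.\qquad∎$$

### S2. Proof of Theorem 1

*Convergence of $v_k$.* Suppose that a finite combination of (3.1)–(3.3) vanishes almost surely. Its function $b$ is a polynomial on $(0,1)$ and must vanish, so the coefficients of (3.1) and (3.2) are zero. Then $\partial_cK=0$ on an open set, which forces $K=0$. Thus $\Omega$ is nonsingular.

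Next,
$$\Gamma=E(\mathbf e\,\bar m),\tag{S.5}$$
since for the three types both sides equal $1/\mu$, $\mu^{-1}\int_0^1u^jS_C(u)du$ and $0$. So $v_k$ is the minimum of $\|\psi\|^2$ over the span of $\mathbf e$, subject to $E(\psi\bar m)=1$. The same minimum over $\mathcal M$ is $v_*$. Lemma 2 gives $v_k\downarrow v_*$.

*The inequalities.* Feasibility for $v_*$ implies feasibility for $v_\circ$, so
$$0<Em^2\le v_\circ\le v_*\le\mu^2Ee_1^2\le\mu(1+\theta^2).$$
Suppose that $v_\circ=v_*$. Then $\psi_\circ=\psi_*\in\mathcal M$. Each $E\{a(T)\mid O\}$ is a function of $(Y,\delta)$, and hence so is $\psi=\psi_\circ$. Let $b_1$ be the constant in (S.2). For $1<c<t$, (2.1) becomes
$$c\,\psi_1(t)+\int_c^t\psi_0(y)dy=b_1\phi(t).$$
Differentiation in $c$ gives $\psi_1(t)=\psi_0(c)$ for almost all $1<c<t$. So both functions equal one constant $b_2$ on $(1,\tau)$, and $b_2t=b_1(\log t-\theta)$. This forces $b_1=b_2=0$. For $c<1$, (2.1) is then free of $t$, so $b=0$ there too. This contradicts $E(\psi\bar m)=1$.

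*The ratio.* Both bounds are invariant under a change of time unit, so we may take the support of $F$ to be $[\ell,2]$, with $\ell$ small. Let $F$ be the uniform law on $[1-\ell^2,1+\ell^2]$, mixed with weight $\ell^8$ with the uniform law on $[\ell,2]$. Let $C$ be standard exponential.

The inverse weighted function $\mu\delta\phi(Y)/\int_0^YS_C$ is feasible for $v_\circ$. Its second moment is $O(\ell^4)$, so $v_\circ\lesssim\ell^4$.

Let $\psi$ be feasible for $v_*$, with $b$ as in (4.1) and $b=b_1$ on $(\ell,\infty]$. If $b_1<1/2$, then $E\{b(C)I(C\le\ell)\}\ge1/2$. Hence $Eb^2\ge1/(4\ell)$ and $\|\psi\|^2\ge Eb^2\,Em^2\gtrsim\ell^3$.

If $b_1\ge1/2$, multiply (2.1) by $\operatorname{sgn}(t-1)$, integrate over $B=\{|t-1|<\ell^2/2\}$, and average over $c\in(\ell,2\ell)$. The part of the $y$-integral to the left of $B$ cancels, which leaves
$$\ell^4\lesssim\int_B\int_0^{2\ell}|\psi_1|\,du\,dt+\ell\int_B\int_\ell^{2\ell}|\psi_0|\,dc\,dy.$$
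On these rectangles $q_1\asymp\ell^{-2}$ and $q_0\asymp1$. By the Cauchy–Schwarz inequality, each term is $O(\ell^{5/2}\|\psi\|)$. Again $\|\psi\|^2\gtrsim\ell^3$. Therefore $v_*/v_\circ\gtrsim1/\ell$. ∎

### S3. Proofs of Theorem 2 and Theorem 3(i)

The entries of $\tilde y-\widetilde{\mathbf X}\beta$ are means of centered variables bounded by $1+\log\tau$. Since $n\lambda^2/\log p\to\infty$, Hoeffding's inequality gives
$$\|\tilde y-\widetilde{\mathbf X}\beta\|_{\max}\le\lambda/2,\qquad\|\widetilde{\mathbf X}-E\widetilde{\mathbf X}\|_{\max}\le\lambda$$
with probability tending to one. Also $E\widetilde{\mathbf X}=E\{XX^T/\mu(X)\}\succeq E(XX^T)/\tau$, and $\|\beta\|_1$ is bounded.

We now argue as in Bickel et al. (2009). With $\Delta=\hat\beta^{\rm lasso}-\beta$, comparison of the objective at $\hat\beta^{\rm lasso}$ and at $\beta$ gives
$$\Delta^T\widetilde{\mathbf X}\Delta+\lambda\|\Delta\|_1\le4\lambda\sqrt{s+1}\,\|\Delta\|_2+2\lambda^2.$$
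Both terms on the left are nonnegative, and $\|\Delta\|_2^2\lesssim\Delta^T\widetilde{\mathbf X}\Delta+\lambda\|\Delta\|_1^2$. Hence $\|\Delta\|_2=O(\lambda)$, and $\hat{\mathcal A}=\mathcal A$ for large $n$.

On this event,
$$\hat\theta_z-z^T\beta_{\mathcal A}=\hat v_z\hat\Gamma_z^T\hat\Omega_z^{-1}\bar{\mathbf e}_z(z^T\beta_{\mathcal A}).$$
The last factor is a mean of bounded, exactly centered vectors. By (B), $z^T\beta_{\mathcal A}\to\theta_z$, and $\hat\Gamma_z$ and $\hat\Omega_z$ are consistent. The Lindeberg theorem shows that the variables $\sqrt n(\hat\theta_z-z^T\beta_{\mathcal A})$ converge to independent $N(0,v_k(z)/\pi_z)$ variables. Theorem 2 follows.

Every sequence $P_n\in\mathcal P_n(d)$ satisfies (A) and (B) for large $n$, with the limit given by $P^0$. The truncated loss is bounded and continuous, so Theorems 1 and 2 give Theorem 3(i). ∎

### S4. Lower bounds in Theorem 3, and proof of Corollary 1

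*Step 1: conditionally independent perturbations.* Work in one stratum. Fix $\eta$ as in (S.1), and fix $\kappa\in\{0,1\}$. For small real $\nu$ and $\sigma\in\{\pm1\}^L$, define
$$\begin{aligned}h_\sigma(t)&=1+\nu_\sigma\bar m(t)+\nu a(t)+|\nu|^{1/2}\sum_l\sigma_la_l(t),\\ g_\sigma(c)&=1+\nu\gamma(c)+\operatorname{sgn}(\nu)|\nu|^{1/2}\sum_l\sigma_l\gamma_l(c).\end{aligned}$$
Here $\nu_\sigma$ solves the linear equation $\nu_\sigma=\kappa\nu\mu E\{h_\sigma(T)/T\}$. Since $\mu E(1/T)=1$, we have $\nu_\sigma=\kappa\nu+O(|\nu|^{3/2})$.

The functions $h_\sigma$ and $g_\sigma$ are probability densities with respect to $H$ and $G$. The equation for $\nu_\sigma$ says that $E\{h_\sigma(T)(\log T-\theta-\kappa\nu)/T\}=0$. So the population mean log lifetime is exactly $\theta+\kappa\nu$, for every $\sigma$. Averaging over $\sigma$ gives, uniformly in $(t,c)$,
$$2^{-L}\sum_\sigma h_\sigma(t)g_\sigma(c)=1+\nu\{\kappa\bar m(t)+\eta(t,c)\}+O(|\nu|^{3/2}).\tag{S.6}$$

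Carry out this construction in every stratum, with functions $\eta_z$, a common $L\ge1$, and $\nu=z^Tu/\sqrt n$ for a fixed $u\in\mathbb R^{s+1}$. If $\sigma=\sigma(W)$ depends on at most $d$ coordinates, the resulting law $P_{u,\sigma}$ belongs to $\mathcal P_n(d)$ for large $n$. Its active coefficient vector is $\beta^0_{\mathcal A}+\kappa u/\sqrt n$.

Let $\bar P_u$ be the law in which $(T,C)$ has the density (S.6) given $X$. Define
$$\mathcal L_u=\min\{\|\sqrt n(\hat\beta_{\mathcal A}-\beta^0_{\mathcal A})-\kappa u\|_2^2,M\}.$$
We shall establish
$$\sup_{P\in\mathcal P_n(d)}E_P\min\{n\|\hat\beta-\beta\|_2^2,M\}\ge E_{\bar P_u}\mathcal L_u-o(1).\tag{S.7}$$
If every $\eta_z$ lies in $\mathcal T_\circ$, then $\bar P_u\in\mathcal P_n(0)$, and (S.7) holds for all $d$. The next two steps treat $\eta_z\in\mathcal T_*$.

*Step 2: the case $n/2^d\to0$.* Let $\sigma$ be a uniformly random function of the first $d$ coordinates of $W$. For one observation,
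$$dP_{u,\sigma}/d\bar P_u=1+\Delta(O,Z,\sigma(W)).$$
Here $\Delta=O(n^{-1/4})$ uniformly. It has mean zero under $\bar P_u$, and it averages to zero over its last argument. Under $\bar P_u$, $W$ is independent of $(O,Z)$.

Let $\sigma'$ be an independent copy of $\sigma$. For $w\in\{\pm1\}^d$, put
$$\rho_w=E_{\bar P_u}\{\Delta(O,Z,\sigma(w))\Delta(O,Z,\sigma'(w))\}.$$
These variables are independent, centered and $O(n^{-1/2})$. The $\chi^2$ divergence of the mixture of the $P_{u,\sigma}^n$ from $\bar P_u^n$ therefore satisfies, by Hoeffding's lemma,
$$1+\chi^2=E\Big(1+2^{-d}\sum_w\rho_w\Big)^n\le E\exp\Big(n2^{-d}\sum_w\rho_w\Big)\le\exp\{O(n2^{-d})\}\to1.$$
As $\mathcal L_u$ is bounded, (S.7) holds for every estimator.

*Step 3: the case $d\to\infty$, under (E).* In each stratum, expand
$$h_\sigma g_\sigma=1+\sum_jc_j(\sigma)\omega_j(t,c).$$
The $\omega_j$ are finitely many fixed centered functions bounded by one, and $c_j(\sigma)=O(n^{-1/4})$. Extend each $c_j$ to a multilinear polynomial on $\mathbb R^L$.

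Given $W$ and labels $y=(y^{1},\dots,y^{L})\in\{\pm1\}^L$, simulate an observation as follows. Draw $Z$, and then draw $(T,C)$ from the density $1+\sum_jc_j(2y)\omega_j$ with respect to $H_Z\otimes G_Z$. For large $n$, this is a mixture of the fixed densities $1$ and $1\pm\omega_j$. Finally draw $A$ and form $O$. Simulating $n$ observations takes polynomial time.

If all the labels are independent fair signs, multilinearity shows that the simulated law is $\bar P_u$.

Suppose instead that each $y^l$ is a noisy parity as in (E), with independent noise and independent sets $J_l$ of size $d'=\lfloor\min(d,\log_2n)/L\rfloor$. Given $W$ and these sets, the labels are independent and
$$E(2y^l)=\sigma_l(W):=\prod_{j\in J_l}W_j.$$
By multilinearity, the simulated law is exactly $P_{u,\sigma}$, and $\sigma$ depends on at most $d$ coordinates.

Let $\hat\beta$ run in polynomial time. Consider the test that simulates the data, computes $\hat\beta$, and rejects with probability $\mathcal L_u/M$. Replace the fair labels by noisy parities one index $l$ at a time. At each replacement a test for (E) can generate the other $L-1$ labels itself, so the rejection probability changes by $o(1)$. As $L$ is fixed, $E_{\bar P_u}\mathcal L_u$ differs by $o(1)$ from an average of the $E_{P_{u,\sigma}}\mathcal L_u$. This proves (S.7).

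*Step 4: the bounds.* We use the local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11). It concerns a family that is differentiable in quadratic mean, with nonsingular information $I$, and a bowl-shaped loss. For any estimator sequence, the supremum over finite sets of local parameters of the lower limit of the maximal risk is at least the expected loss of $N(0,I^{-1})$.

Take $\kappa=1$. By (S.6), the law of $(O,Z)$ under $\bar P_u$, indexed by $u/\sqrt n$, is differentiable in quadratic mean at zero. Its information is
$$\sum_z\pi_zzz^T\,\|E(\bar m_z+\eta_z\mid O,Z=z)\|^2.$$
The vector $W$ acts only as independent randomization. By Lemma 1, this matrix can be made arbitrarily close to $I_\circ$ with $\eta_z\in\mathcal T_\circ$, and to $I_*$ with $\eta_z\in\mathcal T_*$.

Apply the theorem and (S.7), and let $M\to\infty$. This gives $R_{\rm all}\ge\operatorname{tr}I_\circ^{-1}$ for every $d$, and the lower bounds in (iii) and (iv). Together with (i), parts (iii) and (iv) are proved.

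*Step 5: Corollary 1.* Fix a stratum $z$. Since $v_\circ(z)<v_*(z)$, Lemma 1 provides $\eta_z\in\mathcal T_*$ with $E(\psi_{\circ,z}\eta_z\mid Z=z)\ne0$. Take $\eta=0$ in the other strata, $\kappa=0$, and $u=(u_0,0,\dots,0)^T$.

By Le Cam's third lemma, $\sqrt n(\hat\beta_{\mathcal A}-\beta_{\mathcal A}^0)$ is asymptotically normal under $\bar P_u$, with covariance $I_\circ^{-1}$ and mean
$$u_0\,\pi_zI_\circ^{-1}z\,E(\psi_{\circ,z}\eta_z\mid Z=z)/v_\circ(z).$$
Since $u_0$ is arbitrary, the left side of (S.7) tends to $M$ for every $M$. Both claims follow. ∎

### S5. Upper bound in Theorem 3(ii)

*Step 1: the target influence function.* By Lemma 3, each $\psi_{\circ,z}$ is approximated by a function
$$\psi_z=\lambda_z^T\mathbf e(\theta_z)+\zeta_z,$$
where $k$ is large and $\zeta_z$ is a finite combination of the functions (S.4). By (S.5), $\lambda_z^T\Gamma_z=E(\psi_z\bar m_z\mid Z=z)$, which is close to one. So $\|\psi_z\|^2/(\lambda_z^T\Gamma_z)^2$ can be made arbitrarily close to $v_\circ(z)$. Fix such a choice.

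Let $\mathbf h$ be the bounded vector of all the variables $I(Z=z)h_{BD}/\pi_z$ that occur in the $\zeta_z$. Consider any sequence of laws in $\mathcal P_n(d)$, and put $N(w)=E(\mathbf h\mid W=w)$. Under $P^0$ this is a constant $N^0$, and in general $N(w)-N^0=O(r_n)$ uniformly. By (S.3) and (S.4), there are fixed symmetric matrices $Q_z$ such that
$$N(w)^TQ_zN(w)=0\ \text{ for all }w,\qquad 2(N^0)^TQ_z\mathbf h=I(Z=z)\zeta_z/\pi_z.\tag{S.8}$$

For a set $J$ of $d$ coordinates, let $N_J=E(\mathbf h\mid W_J)$. With norms and inner products taken in $L^2$ of $W$, put
$$\rho_J=\|N-N_J\|^2=\|N\|^2-\|N_J\|^2.$$
Some set $J^*$ has $N_{J^*}=N$.

*Step 2: searching for the coordinates.* Set aside two subsamples of size $n_1=\lfloor n/\log n\rfloor$, with empirical measures $\mathbb P_1$ and $\mathbb P_2$. For $a=1,2$, put
$$\hat N_J^a(w)=2^d\,\mathbb P_a\{I(W_J=w_J)\mathbf h\},\qquad\Delta_J^a=\hat N_J^a-N_J.$$
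Let $\hat J$ maximize
$$\langle\hat N_J^1,\hat N_J^2\rangle=\|N_J\|^2+\sum_{a=1}^2(\mathbb P_a-P)(N_J^T\mathbf h)+\langle\Delta_J^1,\Delta_J^2\rangle.$$

Put $x_n=(d+1)\log(2p)=n^{o(1)}$, so that $2^dx_n\le n_1$ for large $n$. There are at most $(2p)^d$ pairs $(J,w_J)$. By Bernstein's inequality, with probability tending to one, for all $J$ and $a$,
$$\sup_w|\Delta_J^a(w)|\lesssim\Big(\frac{2^dx_n}{n_1}\Big)^{1/2},\qquad\big|(\mathbb P_a-P)\{(N_J-N)^T\mathbf h\}\big|\lesssim\Big(\frac{\rho_Jx_n}{n_1}\Big)^{1/2}+\frac{x_n}{n_1}.$$
Also $\langle\Delta_J^1,\Delta_J^2\rangle=(\mathbb P_2-P)\{\Delta_J^1(W)^T\mathbf h\}$. Given the first subsample, Hoeffding's inequality bounds this by a constant times $2^{d/2}x_n/n_1$ for all $J$, again with probability tending to one.

Comparing the criterion at $\hat J$ and at $J^*$ now gives
$$\rho_{\hat J}\lesssim(\rho_{\hat J}x_n/n_1)^{1/2}+2^{d/2}x_n/n_1.$$
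Hence $\rho_{\hat J}\le n^{-1/2-\epsilon/2+o(1)}$ with probability tending to one.

*Step 3: a second-order correction.* On the remaining $n_2\sim n$ observations, with empirical measure $\mathbb P$, define
$$\mathcal U_z=\frac{2^d}{n_2(n_2-1)}\sum_{i\ne j}I(W_{i\hat J}=W_{j\hat J})\,\mathbf h_i^TQ_z\mathbf h_j.$$
Condition on $\hat J$ and use the Hoeffding decomposition.

- By (S.8), the mean is $E(N_{\hat J}^TQ_zN_{\hat J})=-E\{(N-N_{\hat J})^TQ_z(N-N_{\hat J})\}$, which is $O(\rho_{\hat J})$.
- The linear term is $2(\mathbb P-P)(N_{\hat J}^TQ_z\mathbf h)$. Replacing $N_{\hat J}$ by $N^0$ changes it by $O_p(r_nn^{-1/2})$.
- The kernel has second moment $O(2^d)$, so the degenerate term has variance $O(2^d/n^2)=o(1/n)$.

Therefore
$$\mathcal U_z=(\mathbb P-P)\{I(Z=z)\zeta_z/\pi_z\}+o_p(n^{-1/2}).$$

Let $\check\theta_z$ solve the linear equation
$$\mathbb P\{I(Z=z)\lambda_z^T\mathbf e(\theta)/\pi_z\}+\mathcal U_z=0.$$
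The first term is exactly centered at $\theta=z^T\beta_{\mathcal A}$, and its slope converges to $-\lambda_z^T\Gamma_z$. Hence the variables $\sqrt n(\check\theta_z-z^T\beta_{\mathcal A})$ converge to independent centered normal variables with variances $\|\psi_z\|^2/\{\pi_z(\lambda_z^T\Gamma_z)^2\}$.

Regress $\check\theta_z$ on $z$ with weights $\pi_z/v_\circ(z)$, and set the coefficients outside $\mathcal A$ to zero. The limiting covariance is arbitrarily close to $I_\circ^{-1}$, and it is the same along every sequence of laws in $\mathcal P_n(d)$. Thus $R_{\rm all}\le\operatorname{tr}I_\circ^{-1}$.

Only the search over $J$ can take more than polynomial time. It is polynomial when $d$ is bounded and unnecessary when $J^*$ is given. This completes the proof of Theorem 3. ∎
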